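# A Short Proof of the Approximation Scheme for Recharging Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Immorlica and Kleinberg gave a PTAS for scheduling arms whose payouts are concave non-decreasing functions of their idle time. We give a short, elementary proof of this theorem that uses no relaxation and no randomness. The resulting algorithm is a knapsack-style dynamic program with running time $O_\varepsilon(n^2\log n)$. Their learning guarantee then follows, with a smaller regret term, by running the same program once on sample averages.**

*A place for everything, and everything in its place.*

## I. Introduction

Many choices improve with rest. A field yields more after lying fallow, and a song is more welcome when it has not been heard for a while. Someone who picks one such option per day should rotate among them, and finding a good rotation is difficult even when the benefit of every possible wait is known.

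Immorlica and Kleinberg [5] modeled this with $n$ arms, where arm $i$ pays $H_i(d)$ in expectation when pulled after a delay of $d$ steps, and each $H_i$ is concave and non-decreasing. Maximizing the long-run average payout is called *Recurrent Scheduling* when the $H_i$ are given, and *Recharging Bandits* when they must be learned. Their main theorem is a PTAS for Recurrent Scheduling.

Their algorithm enumerates short periodic schedules for the frequently pulled ("big") arms. It solves a concave program for the rarely pulled ("small") arms, packs them into the unused positions, and rounds the solution at random. Most of the machinery is there to control the resulting random delays. One shows that they have limiting distributions, compares these with Poisson variables in the convex stochastic order, and then estimates concave functions of Poisson variables. A separate argument shows that a suitable short schedule for the big arms exists.

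We avoid random delays by optimizing over schedules whose delays are all known exactly. The next example shows the shape of these schedules, and why it is cheap to leave spare room in them.

**Example I.1.** *Let $H_1(d)=\min\{d,2\}$ and $H_2(d)=H_3(d)=\min\{d,4\}$. The schedule $1,2,1,3,1,2,1,3,\ldots$ earns $3$ per step, which is optimal. Read in frames of two steps, it gives the first position to arm $1$, while arms $2$ and $3$ take turns in the second. Now insert five idle steps after every hundred. No delay gets shorter, so no pull pays less, and we keep a $100/105$ fraction of the value.*

*Recurrent Scheduling:* We prove that a $(1-\varepsilon)$-approximate periodic schedule can be computed deterministically in time
$$2^{(1/\varepsilon)^{O(1/\varepsilon)}}\, n^2\log n .$$
The algorithm of [5] is randomized, and the exponent of $n$ in its running time is $(1/\varepsilon)^{O(1/\varepsilon)}$.

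We divide time into frames of constant length. In a *plan*, each arm either owns some positions in every frame or is pulled exactly once every $k$ frames. A counting argument turns any plan into a schedule of the same value, and a dynamic program finds the best plan (§III). Thus all of the approximation lies in one statement, that some plan is nearly optimal (§IV). We read such a plan directly off a finite prefix of an arbitrary schedule. After discarding arms of little total value, we round every quantity toward more pulls and make room by lengthening the frame, as in the example.

*Recharging Bandits:* The dynamic program does not need concave input, so it can be run on raw sample averages. Moreover, a learner that aims for a $1-\varepsilon$ fraction of the optimum can afford to explore for a constant fraction of the time. These two remarks give an expected average payout over $T$ steps of at least
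$$(1-\varepsilon)\,\mathrm{OPT}-(1/\varepsilon)^{O(1/\varepsilon)}\,\frac{n^{3/2}\log n}{\sqrt T}.$$
This implies the guarantee of [5], whose additive term is $(1/\varepsilon)^{O(1/\varepsilon)}n^2\log n\sqrt{\log T/T}$. It needs neither their ironed confidence bounds nor their modification of the PTAS.

Our proofs are self-contained, but several of the ideas come from earlier work.

*Approximation schemes for perpetual scheduling:* We keep from [5] the division into big and small arms, including the removal of an intermediate band of little value. Kenyon, Schabanel and Young [6] had used a similar division for data broadcast. They also cut a schedule into blocks and insert every frequent item between consecutive blocks, a device that we borrow. They then sample blocks at random; we select them by sorting, in the manner of linear grouping [2]. Kleinberg and Mishra [7] recently proved that Recurrent Scheduling is NP-hard, and gave an efficient approximation scheme for the related pinwheel problem. We know of no proof of the PTAS for Recurrent Scheduling other than that of [5]. Our account of it follows the proceedings version, which defers most proofs.

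*Packing periodic jobs:* That periods forming a divisibility chain pack without waste goes back to Holte et al. [4]. Rounding periods into a few such chains is familiar from perfectly periodic scheduling [1] and from bamboo garden trimming [3], and our set of allowed periods is essentially that of [3].

*Bandits with recovering rewards:* Simchi-Levi, Zheng and Zhu [10] use exactly periodic policies of a similar form. They and Papadigenopoulos, Caramanis and Shakkottai [9] allow non-concave payouts, and obtain constant-factor approximations when one arm is pulled per step. Exploring first and then committing to the output of an offline algorithm is a standard approach; see, for example, [8].

## II. Model

We write $[m]=\{1,\ldots,m\}$. There are $n\ge2$ arms. Arm $i$ has a payout function $H_i$ on the non-negative integers, with $H_i(0)=0$, whose increments $H_i(d)-H_i(d-1)$ are non-negative and non-increasing.

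A *schedule* assigns to each step $1,2,\ldots$ either one arm or nothing. The *delay* of a pull is the time since the previous pull of the same arm, or since time $0$ if there was none. A pull of arm $i$ with delay $d$ pays $H_i(d)$. The *value* of a schedule is the limit superior, as $T\to\infty$, of its average payout over the first $T$ steps. The supremum of these values is $\mathrm{OPT}$. Running times count arithmetic operations and evaluations of the $H_i$.

Concavity enters only through the following lemma.

**Lemma II.1.** *For every arm $i$:*

1. *$H_i(s+t)\le H_i(s)+H_i(t)$ for all integers $s,t\ge0$.*
2. *If $d$ is a positive integer and arm $i$ is pulled at most $T/d$ times in the first $T$ steps, then those pulls pay at most $T\,H_i(d)/d$ in total.*

*Proof:* Since the increments are non-increasing, $H_i(s+t)-H_i(s)\le H_i(t)-H_i(0)$, which is part 1.

For part 2, let $\beta=H_i(d)-H_i(d-1)\ge0$ and $\alpha=H_i(d)-\beta d$. By concavity, $H_i(t)\le\alpha+\beta t$ for all $t\ge0$, and taking $t=0$ gives $\alpha\ge0$. There are at most $T/d$ delays and their sum is at most $T$. So the total payout is at most $\alpha T/d+\beta T=T\,H_i(d)/d$. ∎

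## III. Plans

Fix $0<\varepsilon\le1/2$ and let $q=\lceil 8/\varepsilon\rceil$. With $J=\lceil\log_2n\rceil$, define the set of *strides*
$$G=\{a2^j : a,j\in\mathbb Z,\ q\le a<2q,\ 0\le j\le J\}.$$
The smallest stride is $q$ and the largest is at least $n$. The stride following $a2^j$ is $(a+1)2^j$, so consecutive strides differ by a factor of at most $1+1/q$. Every stride divides $N=(2q)!\,2^J$, and $N\le q^{O(q)}n$.

For a frame length $p$, the *position* of a time step is its residue modulo $p$, taken in $[p]$.

**Definition III.1.** *A* plan *with frame length $p$ gives each arm $i$ either a set of positions $A_i\subseteq[p]$, possibly empty, or a stride $k_i\in G$. The sets must be pairwise disjoint and satisfy*
$$\sum_{i\text{ has a set}}|A_i|\;+\sum_{i\text{ has a stride}}\frac1{k_i}\;\le\;p-q.\tag{1}$$

An arm with a set is to be pulled at those positions of every frame. An arm with stride $k_i$ is to be pulled exactly every $k_ip$ steps. Accordingly, the *value* of a plan $\pi$ is $v(\pi)=\sum_iv_i$, where
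$$v_i=\begin{cases}
0&\text{if }A_i=\emptyset,\\[2pt]
\frac1p\sum_{j=1}^{c}H_i(s_j-s_{j-1})&\text{if }A_i=\{s_1<\cdots<s_c\},\text{ with }s_0=s_c-p,\\[2pt]
H_i(k_ip)/(k_ip)&\text{if }i\text{ has stride }k_i.
\end{cases}\tag{2}$$

The $q$ spare positions in (1) are enough to prevent all collisions.

**Lemma III.2.** *From a plan $\pi$ one can construct, in time $O(nNp)$, a schedule of period $Np$ that earns exactly $Np\cdot v(\pi)$ in each period after the first.*

*Proof:* Arms with sets take their own positions. Divide the other arms into $q$ classes according to the number $a\in[q,2q)$ in their stride $a2^j$. If $\lambda$ is the sum of $1/k_i$ over a class, reserve $\lceil\lambda\rceil$ unused positions for that class. By (1) there are enough positions for all the classes.

Within a class, take the arms in non-decreasing order of stride. We give an arm of stride $k$ one residue modulo $kp$. The reserved positions account for $k\lceil\lambda\rceil$ such residues. An earlier arm of the class has a stride $k'$ dividing $k$, so it occupies exactly $k/k'$ of them. The earlier arms therefore occupy at most $k(\lambda-1/k)<k\lceil\lambda\rceil$ residues, and a scan of $Np$ steps finds a free one.

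The resulting schedule has period $Np$. After the first period, all its delays are those in (2). ∎

**Lemma III.3.** *For a given $p\ge q$, a plan of maximum value can be found in time $O(nNp\,2^p(2^p+|G|))$. This holds even if the $H_i$ in (2) are arbitrary real functions.*

*Proof:* For $0\le i\le n$, $U\subseteq[p]$ and integers $0\le\ell\le Np$, let $F(i,U,\ell)$ be the largest value of $v_1+\cdots+v_i$ over all choices for the first $i$ arms whose sets partition $U$ and whose strides satisfy $\sum_j N/k_j=\ell$. Infeasible entries are $-\infty$, and $F(0,\emptyset,0)=0$.

To compute $F(i,U,\ell)$, try each option for arm $i$ and keep the best. A set $A\subseteq U$ gives $v_i+F(i-1,U\setminus A,\ell)$, and a stride $k$ with $N/k\le\ell$ gives $v_i+F(i-1,U,\ell-N/k)$. The optimum is the largest $F(n,U,\ell)$ with $|U|+\ell/N\le p-q$, and tracing back the choices recovers the plan. ∎

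## IV. Polynomial-Time Approximation Scheme

The algorithm tries $q$ frame lengths and keeps the best plan.

> **Algorithm 1** Approximation scheme for Recurrent Scheduling
>
> 1. For each $b\in\{1,q^3,q^6,\ldots,q^{3(q-1)}\}$, find a best plan with frame length $p=(q+5)qb$, using Lemma III.3.
> 2. Turn the best of these plans into a schedule, using Lemma III.2.

**Theorem IV.1.** *Algorithm 1 outputs a periodic schedule of value at least $(1-6/q)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}$. It is deterministic and runs in time $2^{(1/\varepsilon)^{O(1/\varepsilon)}}n^2\log n$.*

To compress a long schedule into one frame, we need a few pieces of it that are representative both in what they earn and in how many pulls they use. Sorting provides them.

**Lemma IV.2.** *Suppose that each of $qm$ items has a real score and a cost in $[0,L]$, and that the totals are $V$ and $C$ respectively. Then some $q$ of the items have total score at least $V/m$ and total cost at most $C/m+L$.*

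*Proof:* Sort the items by increasing cost, split the list into $q$ consecutive groups of $m$, and take an item of highest score from each group. Each chosen item scores at least the average of its own group. The last one costs at most $L$, and each of the others costs at most the average of the next group. The group averages sum to $V/m$ and $C/m$. ∎

**Proposition IV.3.** *Let $T$ be a positive multiple of $q^{3q}$, and suppose that a schedule earns $rT$ in its first $T$ steps. Then for one of the frame lengths in Algorithm 1 there is a plan of value at least $(1-6/q)\,r$.*

*Proof:* Say that in these $T$ steps arm $i$ is pulled $x_iT$ times and earns $r_iT$. Thus $\sum_ix_i\le1$ and $\sum_ir_i=r$. For a set $X$ of arms, write $x_X$ and $r_X$ for the sums over $X$.

*Choosing the frame length.* As $b$ ranges over its $q$ values in Algorithm 1, the intervals $\big(1/(q^3b),\,1/b\big]$ are disjoint. So we can fix $b$ such that the arms with $x_i$ in its interval contribute at most $r/q$ to $r$. Give these arms the empty set. The remaining arms are the *big* and *small* arms,
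$$B=\{i:x_i>1/b\},\qquad S=\{i:x_i\le1/(q^3b)\}.$$
We have $|B|\le b$ and $r_B+r_S\ge(1-1/q)r$. Put $L=qb$ and $p=(q+5)L$. We will make these arms earn as much in one frame as they earned, on average, in $qL$ steps of the given schedule.

*Big arms.* Cut the $T$ steps into blocks of length $L$. The *cost* of a block is the number of pulls of big arms in it. If big arm $i$ is pulled at steps $s_1<\cdots<s_c$ of the block, where $c\ge0$, call the numbers
$$s_1-s_0,\ \ldots,\ s_{c+1}-s_c\qquad(s_0=0,\ s_{c+1}=L)$$
its *pieces* in that block. The *score* of the block is the sum of $H_i(t)$ over all big arms $i$ and all their pieces $t$ in the block.

The total cost is $x_BT$. The block boundaries subdivide each delay of a big arm into pieces, so by Lemma II.1(1) the total score is at least $r_BT$. Since $qL=q^2b$ divides $T$, we may apply Lemma IV.2 with $m=T/(qL)$. It gives $q$ blocks with total score at least $qL\,r_B$ and total cost at most $qL\,x_B+L$.

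Write these $q$ blocks in a row, keeping only the pulls of big arms. After each block insert $|B|$ new steps that pull every big arm once. This adds at most $qb=L$ steps in all. Pad the result with idle steps to length $p$, and let $A_i$ be the set of positions of arm $i\in B$.

When this frame is repeated, exactly one whole block lies between consecutive inserted pulls of arm $i$. The delays of arm $i$ in one frame therefore correspond one-to-one to its pieces in the chosen blocks, and each delay is at least as long as its piece. As $H_i$ is non-decreasing, we obtain
$$p\sum_{i\in B}v_i\ge qL\,r_B,\qquad\sum_{i\in B}|A_i|\le qL\,x_B+2L.\tag{3}$$

*Small arms.* Give $i\in S$ the largest stride $k_i$ such that $k_i\cdot qLx_i\le1$. One exists, because $q\in G$ and $qLx_i\le1/q$. Either $k_i$ is the largest element of $G$, so that $k_i\ge n$, or the next stride fails the test, so that $(1+1/q)k_i\cdot qLx_i>1$. In both cases
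$$1/k_i\le(q+1)Lx_i+1/n.$$
Let $d=qLk_i$. Then $x_i\le1/d$, so Lemma II.1(2) gives $r_i\le H_i(d)/d$. Since $k_ip\ge d$,
$$p\,v_i=H_i(k_ip)/k_i\ge H_i(d)/k_i\ge qL\,r_i.$$
Summing over $S$ yields
$$p\sum_{i\in S}v_i\ge qL\,r_S,\qquad\sum_{i\in S}\frac1{k_i}\le(q+1)L\,x_S+1.\tag{4}$$

*Adding up.* By (3), (4) and $x_B+x_S\le1$, the left side of (1) is at most $(q+3)L+1$. This is at most $p-q$ because $L\ge q$, so we have a plan. Its value is at least
$$\frac{qL}{p}\,(r_B+r_S)\ge\frac{q-1}{q+5}\,r\ge\Big(1-\frac6q\Big)r.\qquad∎$$

*Proof of Theorem IV.1:* The cumulative payout of a schedule is non-decreasing in $T$. Hence the limit superior that defines its value does not change if $T$ is restricted to multiples of $q^{3q}$. By Proposition IV.3, the plan chosen by Algorithm 1 is then worth at least $1-6/q$ times the value of every schedule. Lemma III.2 realizes this plan with no loss.

The running time follows from Lemmas III.2 and III.3, since $p\le q^{O(q)}$, $N\le q^{O(q)}n$ and $|G|=O(q\log n)$. ∎

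## V. Learning Results

Suppose now that the $H_i$ are unknown. We use the assumptions of [5, §V]. A pull of arm $i$ with delay $d$ returns a random payout in $[0,d]$ with mean $H_i(d)$, and the payouts along any fixed sequence of pulls are independent. In particular $H_i(d)\le d$, so $\mathrm{OPT}\le n$. Like the learner in [5], ours is told the horizon $T$.

Let $P$ be $N$ times the largest frame length in Algorithm 1. The other frame lengths divide the largest, so every schedule that the algorithm can output has period $P$. Let $D$ be the union, over its frame lengths $p$, of the sets $[p]\cup\{kp:k\in G\}$. These are the only delays that can occur in (2). We have
$$\max\{n,\max D\}\le P\le q^{O(q)}n,\qquad|D|\le q^{O(q)}\log n.$$

To sample every arm once at delay $d\in D$, split the arms into $\lceil n/d\rceil$ lists of at most $d$ arms. Pad each list with idle steps to length $d$, play it twice in a row, and record the payouts of the second pass. This takes at most $2(n+d)\le4P$ steps. A *sweep* does this for every $d\in D$, and takes at most $W=4P|D|$ steps.

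The learner makes $m=\lfloor T/(qW)\rfloor$ sweeps and lets $\hat H_i(d)$ be the average of its $m$ samples of arm $i$ at delay $d$. It runs Algorithm 1 on $\hat H$ and follows the resulting schedule for the remaining time. If $m=0$, it plays arbitrarily.

**Theorem V.1.** *The expected average payout of this learner is at least*
$$(1-\varepsilon)\,\mathrm{OPT}-n\sqrt{\frac{2qW|D|}{T}}\;\ge\;(1-\varepsilon)\,\mathrm{OPT}-(1/\varepsilon)^{O(1/\varepsilon)}\,\frac{n^{3/2}\log n}{\sqrt T}.$$

*Proof:* The displayed inequality follows from the bounds on $P$ and $|D|$. If $T<qW$, its left side is negative and there is nothing to prove. So assume that $T\ge qW$, which gives $m\ge T/(2qW)$.

Let $\eta_i=\max_{d\in D}|\hat H_i(d)-H_i(d)|/d$. Each $\hat H_i(d)/d$ is an average of $m$ independent variables in $[0,1]$ with mean $H_i(d)/d$, so its variance is at most $1/(4m)$. Bounding a maximum of squares by their sum gives $\mathbb E[\eta_i^2]\le|D|/(4m)$. Hence $\mathbb E[\eta_i]\le\frac12\sqrt{|D|/m}$.

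In each of the last two cases of (2), the delays sum to the denominator. Replacing $H$ by $\hat H$ therefore changes the value of any plan by at most $\sum_i\eta_i$. The learner's plan $\hat\pi$ is optimal for $\hat H$ by Lemma III.3, so its true value is within $2\sum_i\eta_i$ of that of the best plan for $H$. By Theorem IV.1,
$$\mathbb E[v(\hat\pi)]\ge(1-6/q)\,\mathrm{OPT}-n\sqrt{|D|/m}.$$

The sweeps take at most $T/q$ steps. The first period of the final schedule and its last, incomplete period take at most $2P\le T/q$ more. Conditional on the sweeps, the other steps earn $v(\hat\pi)$ per step on average, by Lemma III.2. Since payouts are non-negative, the expected average payout is at least
$$(1-2/q)\,\mathbb E[v(\hat\pi)]\ge(1-8/q)\,\mathrm{OPT}-n\sqrt{|D|/m}.$$
The theorem follows from $8/q\le\varepsilon$ and $m\ge T/(2qW)$. ∎

## References

[1] Amotz Bar-Noy, Aviv Nisgav, and Boaz Patt-Shamir. Nearly optimal perfectly periodic schedules. *Distributed Computing*, 15(4):207–220, 2002.

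[2] W. Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[3] Leszek Gąsieniec, Tomasz Jurdziński, Ralf Klasing, Christos Levcopoulos, Andrzej Lingas, Jie Min, and Tomasz Radzik. Perpetual maintenance of machines with different urgency requirements. arXiv:2202.01567, 2022.

[4] Robert Holte, Al Mok, Louis Rosier, Igor Tulchinsky, and Donald Varvel. The pinwheel: A real-time scheduling problem. In *Proc. 22nd Hawaii International Conference on System Sciences*, pages 693–702, 1989.

[5] Nicole Immorlica and Robert Kleinberg. Recharging bandits. In *Proc. 59th FOCS*, 2018. DOI 10.1109/FOCS.2018.00037.

[6] Claire Kenyon, Nicolas Schabanel, and Neal Young. Polynomial-time approximation scheme for data broadcast. In *Proc. 32nd STOC*, 2000. arXiv:cs/0205012.

[7] Robert Kleinberg and Ahan Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

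[8] Guanyu Nie, Yididiya Y. Nadew, Yanhui Zhu, Vaneet Aggarwal, and Christopher John Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326, 2023.

[9] Orestis Papadigenopoulos, Constantine Caramanis, and Sanjay Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. In *Advances in Neural Information Processing Systems 35*, 2022.

[10] David Simchi-Levi, Zeyu Zheng, and Feng Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.
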